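# A short proof of the refined bounds for online pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lei proved that the last iterate of the Online Pairwise lEaRning Algorithm (OPERA) converges with high probability at a rate that can be arbitrarily close to $O(T^{-1/2})$. Their proof bounds the iterates by repeatedly improving a polynomial estimate. We replace this induction by one observation: given the inputs, an iterate is a bounded vector plus a sum of independent centered terms with square summable sizes. The resulting proof is self-contained and needs no union bound or truncation. It also removes every factor $\log T$ from the theorem.

**Keywords:** Pairwise learning; Online learning; Learning theory; Reproducing kernel Hilbert space

## 1. Introduction

In classification and regression, a model is charged a loss on each example separately. In ranking, metric learning and AUC maximization, the loss is charged on pairs of examples. A sample of size $T$ contains on the order of $T^2$ pairs, which makes it attractive to process the examples one at a time and compare each newcomer with its predecessors. The price is statistical: old examples are reused at every step, so the update direction is a biased estimate of the gradient.

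Ying and Zhou [13] introduced such an algorithm, OPERA, for the least squares loss in a reproducing kernel Hilbert space (RKHS). It uses neither a projection nor a penalty, so the size of the iterates has to be controlled by the analysis. Their polynomially growing bound on the iterates gives an excess error of order $T^{-1/3}$, up to logarithms. Chen and Lei [4] brought the exponent arbitrarily close to $1/2$. They showed that a high-probability bound $O(t^{\alpha})$ on the iterates implies a bound $O(t^{\alpha-\nu})$, and repeated this step until only logarithms remained.

This paper proves the theorem of Chen and Lei directly. The operators that propagate the error of OPERA are contractions, and they depend on the inputs but not on the outputs. Once we condition on all the inputs, they become deterministic, while the output noises stay independent and centered. Although the $j$th noise is reused forever, its total weight is at most five times the $j$th step size. Boundedness of the iterates follows in one step, and the error decomposition of [13] then gives the rate.

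## 2. Main results

We work in the setting of [4]. Let $\mathcal X\subset\mathbb R^d$ be compact and $\mathcal Y\subset\mathbb R$. The examples $z_t=(x_t,y_t)$ are independent with law $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$, and $|y_t|\le M$ almost surely. Let $K$ be a Mercer kernel on $\mathcal X^2$, with RKHS $\mathcal H_K$ and sections $K_{(x,\tilde x)}$, and put $\kappa=\sup_{x,\tilde x}\|K_{(x,\tilde x)}\|_K$. OPERA is defined by $f_1=f_2=0$ and

$$
f_{t+1}=f_t-\gamma_tG_t,\qquad G_t=\frac1{t-1}\sum_{j=1}^{t-1}\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)},\qquad t\ge2. \tag{2.1}
$$

The step sizes are $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(\frac12,1)$ and $\mu\ge\kappa^2$. Thus $\gamma_t\kappa^2\le1$ and $\sum_t\gamma_t^2<\infty$.

Write $\rho_{\mathcal X}$ for the law of $x_t$, and $\|\cdot\|_\rho$ for the norm of $L^2_\rho=L^2(\mathcal X^2,\rho_{\mathcal X}\times\rho_{\mathcal X})$. Let $f_\rho(x)=\mathbb E[y\mid x]\in[-M,M]$ and $\widetilde f_\rho(x,\tilde x)=f_\rho(x)-f_\rho(\tilde x)$. The generalization error $\mathcal E(f)=\iint(f(x,\tilde x)-y+\tilde y)^2\,d\rho\,d\rho$ satisfies

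$$
\mathcal E(f)-\mathcal E(\widetilde f_\rho)=\|f-\widetilde f_\rho\|_\rho^2. \tag{2.2}
$$

The integral operator $L_Kf=\iint f(x,\tilde x)K_{(x,\tilde x)}\,d\rho_{\mathcal X}\,d\rho_{\mathcal X}$ is positive with norm at most $\kappa^2$, both on $L^2_\rho$ and on $\mathcal H_K$. For $g\in\mathcal H_K$, the reproducing property gives $\|g\|_\rho^2=\langle g,L_Kg\rangle_K$. Let $\lambda_j$ be the positive eigenvalues of $L_K$, and let $\psi_j\in\mathcal H_K$ be corresponding eigenfunctions, orthonormal in $L^2_\rho$. Then $L_K^\beta(L^2_\rho)$ consists of the sums $\sum_j\lambda_j^\beta\alpha_j\psi_j$ with $\sum_j\alpha_j^2<\infty$.

For a random element $\xi$ of a Hilbert space, set $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. We write $\|\xi\|_{K,p}$ or $\|\xi\|_{\rho,p}$ to indicate the space. The letter $C$ denotes constants that may change from line to line but never depend on $t$, $T$, $p$ or $\delta$.

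Our main result is proved in Section 4.3, under the hypotheses of [4, Theorem 1].

**Theorem 1.** *Suppose that $\widetilde f_\rho\in L_K^\beta(L^2_\rho)$ for some $\beta>0$, and that $\mathcal E$ has a minimizer $f^*$ over $\mathcal H_K$. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E(f_{T+1})-\mathcal E(\widetilde f_\rho)\le C\,T^{-(1-\theta)}\log^2\frac2\delta .
$$

The bound in [4] is

$$
\bar C\,T^{-\min(2\beta,1)(1-\theta)}\bigg(\log\frac{T^{\lceil\frac{1-\theta}{2\theta-1}\rceil}}{\delta}\bigg)^{\lceil\frac{2-2\theta}{2\theta-1}\rceil}\log^2\frac T\delta\,\log^3(eT).
$$

Theorem 1 implies it, since $\min(2\beta,1)\le1$, $\log(2/\delta)\le\log(T/\delta)$, and the other two logarithms are at least $\log2$.

The key step, proved in Section 4.2, compares $f_t$ with the *noiseless iterate* $\bar f_t$. This is obtained by running (2.1) on the same inputs with every $y_j$ replaced by $f_\rho(x_j)$.

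**Proposition 2.** *Let $t\ge2$ and $p\ge2$.*

*(a) We have $\|f_t-\bar f_t\|_{K,p}\le C\sqrt p$.*

*(b) Under the hypotheses of Theorem 1, $\|\bar f_t\|_K\le2\|f^*\|_K$ almost surely. Hence $\|f_t\|_{K,p}\le C\sqrt p$.*

The existence of $f^*$ is a standing assumption in [4]. Together with the condition on $\widetilde f_\rho$, it forces $f^*=\widetilde f_\rho$ in $L^2_\rho$, which explains why $\beta$ is absent from our rate. The exponent stated in [4] remains valid without this assumption. We prove this supplement in Section 4.4; Theorem 1 does not depend on it.

**Theorem 3.** *Suppose only that $\widetilde f_\rho\in L_K^\beta(L^2_\rho)$ for some $\beta>0$. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E(f_{T+1})-\mathcal E(\widetilde f_\rho)\le C\,T^{-\min(2\beta,1)(1-\theta)}\log^2\frac2\delta .
$$

## 3. Related work and discussion

The closest works are [4] and [13]. From Ying and Zhou [13] we take the decomposition (4.4) and the use of Hilbert–Schmidt operators to bound the gradient bias. Inequality (4.3) is a variant of an estimate of Ying and Pontil [12].

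The main saving over [4] is in the bound on the iterates. As described in Sections 1 and 2 of that paper, the bound is reached by repeated use of an induction lemma, and its logarithmic exponent $\lceil\frac{1-\theta}{2\theta-1}\rceil$ diverges as the rate approaches $T^{-1/2}$. Here it comes from one exchange of summations, the same for every $\theta$. A second saving comes from working with moments, since we never need an event on which all iterates are bounded at once. Proposition 2 of [4] is stated without the condition on $\widetilde f_\rho$; we neither use nor reprove that version.

For pointwise learning with general losses, Lei, Shi and Guo [7] bound the iterates by a Bernstein inequality, cancelling the variance against a descent term. Their gradients are unbiased, and their last-iterate rate for smooth losses is $T^{-1/3}$ up to logarithms. Other analyses of online pairwise learning treat general convex losses in expectation [8], linear models [2], or an algorithm with explicit regularization [11]. We know of no earlier proof of the theorem of Chen and Lei besides their own.

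The remaining tools are familiar. Splitting a least squares recursion into a noiseless part and a noise part is standard (see [9, Section 4.2]), and conditioning on the inputs is the classical fixed-design device of regression. Our contribution is to observe that together they dispose of the dependence created by reusing examples. Tail bounds for stochastic approximation are derived from moments in [1, 5], among others. Lemma 4 below is a known expression of the uniform smoothness of $L^p$; see [10] and [6, Section 4] for noncommutative versions and the history. We include the usual proof by differentiation. The one-step inequality in Section 4.4 is of the type used in [3] and [13, Lemma 1].

## 4. Proofs

### 4.1. A moment inequality

**Lemma 4.** *Let $d_1,\dots,d_n$ be bounded martingale differences in a separable Hilbert space, and let $p\ge2$. Then $\|\sum_id_i\|_p^2\le p\sum_i\|d_i\|_p^2$.*

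**Proof.** It suffices to show that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ for bounded $X,Y$ with $\mathbb E[Y\mid X]=0$. We may assume $\|X\|_p>0$. By Jensen's inequality, $F(s)=\mathbb E\|X+sY\|^p$ is minimal at $s=0$, so $F>0$ and $F'(0)=0$. Differentiating twice and using Hölder's inequality, we get

$$
F''(s)\le p(p-1)\,\mathbb E\big[\|X+sY\|^{p-2}\|Y\|^2\big]\le p(p-1)F(s)^{1-2/p}\|Y\|_p^2 .
$$

Since $2/p\le1$, it follows that $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_p^2$. Taylor's formula for $F^{2/p}$ on $[0,1]$ finishes the proof. ∎

### 4.2. Boundedness of the iterates

Write $u\otimes u$ for the operator $g\mapsto\langle g,u\rangle_Ku$ on $\mathcal H_K$, and let

$$
P_t=I-\frac{\gamma_t}{t-1}\sum_{j<t}K_{(x_t,x_j)}\otimes K_{(x_t,x_j)} .
$$

This operator depends only on the inputs, and $0\preceq P_t\preceq I$ because $\gamma_t\kappa^2\le1$.

**Proof of Proposition 2.** (a) Put $\varepsilon_j=y_j-f_\rho(x_j)$. Subtracting the recursions for $f_t$ and $\bar f_t$ gives

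$$
f_{t+1}-\bar f_{t+1}=P_t(f_t-\bar f_t)+\frac{\gamma_t}{t-1}\sum_{j<t}(\varepsilon_t-\varepsilon_j)K_{(x_t,x_j)} .
$$

Unroll this from $f_2-\bar f_2=0$ and collect the coefficient $v_j$ of each $\varepsilon_j$:

$$
f_{n+1}-\bar f_{n+1}=\sum_{1\le j<t\le n}(\varepsilon_t-\varepsilon_j)\frac{\gamma_t}{t-1}P_n\cdots P_{t+1}K_{(x_t,x_j)}=\sum_{j=1}^n\varepsilon_jv_j .
$$

The vectors $v_j$ depend only on $x_1,\dots,x_n$. The index $j$ occurs in $j-1$ pairs at step $j$ and in one pair at each later step. Its total weight is therefore at most

$$
\gamma_j+\sum_{t>j}\frac{\gamma_t}{t-1}\le\gamma_j+\frac2\mu\int_j^\infty s^{-1-\theta}\,ds\le5\gamma_j , \tag{4.1}
$$

and so $\|v_j\|_K\le5\kappa\gamma_j$. Given $x_1,\dots,x_n$, the $\varepsilon_j$ are independent, centered and bounded by $2M$. Applying Lemma 4 conditionally and then averaging over the inputs, we obtain

$$
\|f_{n+1}-\bar f_{n+1}\|_{K,p}^2\le p\,(10\kappa M)^2\sum_{j\ge1}\gamma_j^2\le Cp .
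$$

(b) The partial sums of $\widetilde f_\rho=\sum_j\lambda_j^\beta\alpha_j\psi_j$ lie in $\mathcal H_K$, so $\inf_{f\in\mathcal H_K}\|f-\widetilde f_\rho\|_\rho=0$. By (2.2), $f^*$ attains this infimum. Hence, almost surely, $f^*(x_t,x_j)=f_\rho(x_t)-f_\rho(x_j)$ for all $j<t$. The noiseless recursion then reads $\bar f_{t+1}-f^*=P_t(\bar f_t-f^*)$, which gives $\|\bar f_t-f^*\|_K\le\|\bar f_2-f^*\|_K=\|f^*\|_K$. ∎

### 4.3. Convergence rates

We need two elementary estimates. The first is

$$
\sum_{t=1}^Tt^{-a}(T+1-t)^{-b}\le CT^{-b}\qquad\text{for fixed }0<b\le1<a. \tag{4.2}
$$

Indeed, with $s=T+1-t$ we have $t^{-a}s^{-b}\le\max(t,s)^{-b}\min(t,s)^{-a}\le(2/T)^b(t^{-a}+s^{-a})$.

The second concerns $\omega_t=\prod_{s=t+1}^T(I-\gamma_sL_K)$, where $1\le t\le T$ and $\omega_T=I$:

$$
\|\omega_tg\|_\rho^2\le\frac{\|g\|_K^2}{\gamma_T(T+1-t)},\qquad g\in\mathcal H_K. \tag{4.3}
$$

The left side equals $\langle g,L_K\omega_t^2g\rangle_K$. Since $\gamma_T\le\gamma_s\le\kappa^{-2}$, the spectral theorem bounds it by $\|g\|_K^2\sup_{0\le\lambda\le\kappa^2}\lambda(1-\gamma_T\lambda)^{T-t}$. Now use $(n+1)u(1-u)^n\le u\sum_{k=0}^n(1-u)^k\le1$ with $u=\gamma_T\lambda\in[0,1]$ and $n=T-t$.

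**Proof of Theorem 1.** Separate the gradient error into a bias and a martingale difference:

$$
\mathcal A_t=\mathbb E[G_t\mid z_1,\dots,z_{t-1}]-L_K(f_t-\widetilde f_\rho),\qquad
\mathcal B_t=G_t-\mathbb E[G_t\mid z_1,\dots,z_{t-1}] .
$$

Then $f_{t+1}-\widetilde f_\rho=(I-\gamma_tL_K)(f_t-\widetilde f_\rho)-\gamma_t(\mathcal A_t+\mathcal B_t)$, so

$$
f_{T+1}-\widetilde f_\rho=-\omega_1\widetilde f_\rho-\sum_{t=2}^T\gamma_t\omega_t\mathcal A_t-\sum_{t=2}^T\gamma_t\omega_t\mathcal B_t . \tag{4.4}
$$

Fix $p\ge2$ and put $R=4\kappa M+2\kappa^2\max_{2\le t\le T}\|f_t\|_{K,2p}$. Since $\|G_t\|_K\le2\kappa M+\kappa^2\|f_t\|_K$, we have $\|\mathcal B_t\|_{K,p}\le R$.

To bound $\mathcal A_t$, define

$$
Q_j=\int_{\mathcal X}K_{(x,x_j)}\otimes K_{(x,x_j)}\,d\rho_{\mathcal X}(x),\qquad q_j=\int_{\mathcal Z}(y-y_j)K_{(x,x_j)}\,d\rho(x,y).
$$

The $Q_j$ are independent, with mean $L_K$ and Hilbert–Schmidt norm at most $\kappa^2$. The $q_j$ are independent, with mean $L_K\widetilde f_\rho$ and norm at most $2\kappa M$. As $f_t$ is a function of $z_1,\dots,z_{t-1}$,

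$$
\mathcal A_t=\Big(\frac1{t-1}\sum_{j<t}(Q_j-\mathbb EQ_j)\Big)f_t-\frac1{t-1}\sum_{j<t}(q_j-\mathbb Eq_j).
$$

Apply Lemma 4 with exponent $2p$ to both averages, the first in the Hilbert–Schmidt norm, which dominates the operator norm. The Cauchy–Schwarz inequality separates the first average from $f_t$, so their dependence is harmless. This gives

$$
\|\mathcal A_t\|_{K,p}\le\sqrt{\frac{2p}{t-1}}\,\big(2\kappa^2\|f_t\|_{K,2p}+4\kappa M\big)\le2R\sqrt{\frac pt}.
$$

We bound the first sum in (4.4) by the triangle inequality. The $\omega_t$ are deterministic, so Lemma 4 applies to the second sum in $L^2_\rho$. With (4.3), we get

$$
\Big\|\sum_{t=2}^T\gamma_t\omega_t\mathcal A_t\Big\|_{\rho,p}\le\frac{2R\sqrt p}{\mu\sqrt{\gamma_T}}\sum_{t=2}^T\frac{t^{-\theta-1/2}}{(T+1-t)^{1/2}},
$$

$$
\Big\|\sum_{t=2}^T\gamma_t\omega_t\mathcal B_t\Big\|_{\rho,p}\le\frac{R\sqrt p}{\mu\sqrt{\gamma_T}}\Big(\sum_{t=2}^T\frac{t^{-2\theta}}{T+1-t}\Big)^{1/2}.
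$$

Since $\theta>\frac12$, estimate (4.2) bounds both right sides by $CR\sqrt{p/(T\gamma_T)}$. Therefore

$$
\|f_{T+1}-\widetilde f_\rho\|_{\rho,p}\le\|\omega_1\widetilde f_\rho\|_\rho+CR\sqrt p\;T^{-(1-\theta)/2}. \tag{4.5}
$$

So far neither hypothesis of the theorem has been used. Under these hypotheses, Proposition 2 gives $R\le C\sqrt p$, and its proof shows that $\widetilde f_\rho=f^*$ in $L^2_\rho$. Thus (4.3) gives $\|\omega_1\widetilde f_\rho\|_\rho\le\|f^*\|_K/\sqrt{T\gamma_T}$, and

$$
\|f_{T+1}-\widetilde f_\rho\|_{\rho,p}\le Cp\,T^{-(1-\theta)/2}.
$$

Take $p=3\log(2/\delta)\ge2$. By Markov's inequality, $\|f_{T+1}-\widetilde f_\rho\|_\rho$ exceeds $e$ times this bound with probability at most $e^{-p}\le\delta$. Squaring and using (2.2) completes the proof. ∎

### 4.4. Rates without a minimizer

Proposition 2(a) and inequality (4.5) do not involve $f^*$. Only $\omega_1\widetilde f_\rho$ and the noiseless iterates need new bounds.

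**Proof of Theorem 3.** The spaces $L_K^\beta(L^2_\rho)$ decrease with $\beta$, so we may assume $\beta\le\frac12$. Put $\lambda=T^{-(1-\theta)}$ and $D=\lambda^{\beta-1/2}\ge1$. Split $\widetilde f_\rho=\sum_j\lambda_j^\beta\alpha_j\psi_j$ as $g+h$, where $g$ collects the terms with $\lambda_j\ge\lambda$. The functions $\sqrt{\lambda_j}\psi_j$ are orthonormal in $\mathcal H_K$, so

$$
\|g\|_K\le CD,\qquad\|h\|_\rho\le C\lambda^\beta,\qquad\sup|h|\le2M+\kappa\|g\|_K\le CD .
$$

As $\omega_1$ is a contraction on $L^2_\rho$, inequality (4.3) gives $\|\omega_1\widetilde f_\rho\|_\rho\le\|h\|_\rho+\|\omega_1g\|_\rho\le C\lambda^\beta$.

At step $t$, write $r_j=(\bar f_t-\widetilde f_\rho)(x_t,x_j)$ and $h_j=h(x_t,x_j)$. Expanding the square, and using convexity of $\|\cdot\|_K^2$ together with $\gamma_t\kappa^2\le1$, we find

$$
\|\bar f_{t+1}-g\|_K^2-\|\bar f_t-g\|_K^2\le\frac{\gamma_t}{t-1}\sum_{j<t}\big(r_j^2-2r_j(r_j+h_j)\big)\le\frac{\gamma_t}{t-1}\sum_{j<t}h_j^2 .
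$$

Hence, for $2\le t\le T$,

$$
\|\bar f_t-g\|_K^2\le\|g\|_K^2+U,\qquad U=\sum_{1\le j<s\le T}\frac{\gamma_s}{s-1}h(x_s,x_j)^2 .
$$

We have $\mathbb EU=\|h\|_\rho^2\sum_{s=2}^T\gamma_s\le CD^2$. By (4.1), changing $x_j$ alone changes $U$ by at most $C\gamma_jD^2$. Since the inputs are independent, the same bound holds for the martingale difference $\mathbb E[U\mid x_1,\dots,x_j]-\mathbb E[U\mid x_1,\dots,x_{j-1}]$. Lemma 4 now gives $\|U\|_p\le C\sqrt p\,D^2$, whence $\|\bar f_t\|_{K,2p}\le Cp^{1/4}D$.

Together with Proposition 2(a), this yields $R\le C\sqrt p\,D$. Inequality (4.5) becomes $\|f_{T+1}-\widetilde f_\rho\|_{\rho,p}\le Cp\lambda^\beta$, and Markov's inequality concludes the proof as before. ∎
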